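# The price of an automatic pilot bandwidth in periodic nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the pilot bandwidth of the double smoothing estimator of the integrated squared bias can be chosen from the data. The regression function is periodic, the design is equidistant, and the independent errors have a Lipschitz variance function and bounded moments of all orders. The kernel has order $r$. The pilot kernel is smooth, has order $s$, and its Fourier transform has modulus less than one away from the origin. We divide the mean squared error under a data-driven pilot by that under the best nonrandom pilot, and find the minimax value of this ratio over Sobolev classes of order $\beta>r+1/4$ that stay away from the constants. For $\beta<\beta^*=\min(r+s/2,\,2r+1/4)$ it is asymptotic to $C(\log n)^{s/(s+2r+1/2)}$, with an explicit $C$. For $\beta>\beta^*$ it tends to one if $s>2r$, and to zero if $s\le 2r$. A single rule attains all three values.

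*Key words and phrases.* Nonparametric regression, double smoothing, pilot bandwidth, oracle inequality, lower bound.

## 1. Introduction

Consider the model
$$Y_j=m(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j=1,\dots,n,$$
with a function $m$ of period one and independent centered errors of variance $v(x_j)$.

The bandwidth $h$ of a kernel estimator of order $r$ can be selected by minimizing an estimate of its mean integrated squared error. Härdle, Hall and Marron (1992) [8] estimate the integrated squared bias $ISB(h)$ with the help of a pilot estimator of order $s$ and bandwidth $g$. This replaces one choice by another, a point stressed by Loader (1999) [13]. Neumann (1993) [14] extended the method to heteroscedastic data and took up the conjecture of [8] that one cannot avoid trying several values of $g$. For $m\in C^{2r+s}$, his Lemma 2.1 states a formula for the $g$ that minimizes the mean squared error of the estimated $ISB(h)$, and he proposes to estimate this value.

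We determine how far this programme can be carried. For the bandwidth of a density estimator, cross-validation is asymptotically as good as the best bandwidth at every bounded density, see Stone (1984) [16]. Is the same true one level up, for the pilot?

We keep Neumann's criterion and call the minimax ratio of the two mean squared errors the *price* of an automatic pilot. Put
$$q=4r+1,\qquad \tau=\frac{2s}{2s+q},\qquad \Delta=\tau\wedge\frac12,\qquad \rho=\frac{4(\beta-r)}{4\beta+1},\qquad \beta^*=\Big(r+\frac s2\Big)\wedge\Big(2r+\frac14\Big).$$
Here $\Delta$ is the rate exponent of [14], and $\rho<\Delta$ exactly when $\beta<\beta^*$. Under the conditions named in the abstract and listed in Section 6.1, we prove the following for Sobolev smoothness $\beta>r+1/4$.

- For $\beta<\beta^*$ the price grows like $(\log n)^\tau$, and we find its exact constant. With normal errors, every rule pays this price along a subsequence at a generic fixed $m$. In this sense the conjecture of [8] is true below $\beta^*$.
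- For $\beta>\beta^*$ an automatic pilot loses nothing. For $r=s=2$ the threshold is three derivatives, compared with the six assumed in [14].
- For $\beta>\beta^*$ and $s\le2r$ the price tends to zero. The best nonrandom pilot is then not the best that can be done.

The closest earlier work concerns quadratic functionals. The exponent $\rho\wedge\frac12$ is due to Bickel and Ritov (1988) [1]; see Hall and Marron (1991) [7] for bandwidth selection. Data-driven pilots were studied by Wu (1995) [19] and Giné and Nickl (2008) [5]. Efromovich and Low (1996) [4] showed, for $r=0$, that adaptation to unknown low smoothness costs a factor $(\log n)^\rho$, and Klemelä (2006) [10] obtained sharp adaptive constants. These adaptation results compare an estimator with the minimax risk of a class. Our benchmark is the best pilot for the individual function. It leads to the strictly larger exponent $\tau$, which does not depend on $\beta$. We know of no earlier determination of this ratio.

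Several tools are borrowed. The penalized maximum is that of Laurent and Massart (2000) [12], and the extremal weights are of the kind found by Donoho and Nussbaum (1990) [3]. The lower bound combines random signs with an asymmetric two-point argument, in the manner of [4] and Brown and Low (1996) [2].

Our setting is narrower than that of [14], which allows unequal spacings and a continuous $v$, and integrates over a subinterval. We use none of its results.

## 2. The risk of nonrandom pilot bandwidths

Let $\varphi$ and $\tilde\varphi$ be the Fourier transforms of the kernel and the pilot kernel, and put $\lambda=\tilde\varphi^2$. As $x\to0$ we have $1-\varphi(x)\sim\kappa x^r$ and $1-\lambda(x)\sim bx^s$. We fix a nonrandom $h\asymp n^{-1/(2r+1)}$ and let $g$ range over $[h,1]$. Sums over $k$ run over $|k|<n/2$, and indices of observations are read modulo $n$.

We use the Fourier form of the kernel estimator, as in Rice (1984) [15]:
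$$\widehat m_h(x)=\sum_k\varphi(hk)\,y_ke^{2\pi ikx},\qquad y_k=\frac1n\sum_jY_je^{-2\pi ikx_j}.$$
The double smoothing estimator of $ISB(h)=\int_0^1(E\widehat m_h-m)^2$, corrected for its diagonal terms, is
$$\widehat{ISB}(h,g)=\sum_k(1-\varphi(hk))^2\lambda(gk)\Big(|y_k|^2-\frac{\widehat v}n\Big),\qquad \widehat v=\frac1{2n}\sum_j(Y_j-Y_{j-1})^2 .$$
We divide by $(\kappa h^r)^2$ throughout. With $\theta_k=Ey_k$, put
$$a_k=\frac{(1-\varphi(hk))^2}{(\kappa h^r)^2},\qquad \nu_k=a_k|\theta_k|^2,\qquad Q=\sum_k\nu_k,\qquad \widehat Q(g)=\frac{\widehat{ISB}(h,g)}{(\kappa h^r)^2}.$$
Then
$$0\le a_k\le Ck^{2r},\qquad a_k/k^{2r}\to1\quad\text{as } hk\to0,\ k\ne0. \tag{2.1}$$

Let $R(g)$ be the mean squared error of $\widehat Q(g)$ for $ISB(h)/(\kappa h^r)^2$. Let $g^*$ minimize it, and put $R^*=R(g^*)$. Both depend on $m$ and on the error distributions. The target equals $Q+O(n^{-1})$ by Lemma 6.1, and we shall see that $R^*\ge c/n$. Hence we may use $Q$ as the target in all asymptotic calculations.

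For any even multipliers $\mu_k\in[0,1]$, put $c_k=a_k\mu_k$. Then
$$\sum_kc_k\Big(|y_k|^2-\frac{\widehat v}n\Big)-Q=-B+L+S+D, \tag{2.2}$$
where
$$B=\sum_k\nu_k(1-\mu_k)\ge0,\qquad L=2\sum_kc_k\bar\theta_k(y_k-\theta_k),\qquad S=\sum_{j\ne l}A_{jl}\varepsilon_j\varepsilon_l,$$
$$A_{jl}=\frac1{n^2}\sum_kc_ke^{2\pi ik(j-l)/n},\qquad D=\frac1n\Big(\sum_kc_k\Big)\Big(\frac1n\sum_j\varepsilon_j^2-\widehat v\Big).$$
For $\mu_k=\lambda(gk)$ we write $B(g)$, $L(g)$ and so on. Further, let
$$V=\frac1n\sum_jv(x_j)^2,\qquad J=\int_{\mathbb R}x^{4r}\lambda(x)^2dx .$$
All bounds below hold for large $n$, uniformly over the functions and errors of Section 6.1. We write $\|X\|_p=(E|X|^p)^{1/p}$, with $p\ge2$.

**Lemma 2.1.** *Assume $(A_G)$, $(A_K)$, $(A_E)$, and let $\beta'=\beta\wedge\beta^*$.*

(i) *Uniformly in $g$, we have $R(g)\sim B(g)^2+\operatorname{Var}L(g)+\operatorname{Var}S(g)$ and $\|\widehat Q(g)-Q\|_p\le C_pR(g)^{1/2}$.*

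(ii) *If $g\to0$ and $h/g\to0$, then $\operatorname{Var}S(g)\sim2VJn^{-2}g^{-q}$.*

(iii) *We have*
$$cn^{-2\Delta}\le R^*\le R\big(n^{-2/(4\beta'+1)}\big)\le Cn^{-2(\rho\wedge\Delta)},\qquad cn^{-2/(4\beta'+1)}\le g^*\le Cn^{-(\rho\wedge\Delta)/s}.$$

## 3. A fully data-driven pilot bandwidth

### 3.1. A penalized estimator

Put
$$\Lambda(x)=(1-|x|^s)_+,\qquad J_0=\int_{\mathbb R} x^{4r}\Lambda(x)^2dx=\frac{4s^2}{q(q+s)(q+2s)} .$$
Let $T_K$ be the estimator in (2.2) with $\mu_k=\Lambda(k/K)$, and let
$$\sigma_K^2=\frac2{n^2}\sum_ka_k^2\Lambda(k/K)^2,\qquad t_K^2=4\log^+(n^\Delta\sigma_K)+\sqrt{\log n}.$$
We estimate $V$ by $\widehat V=(4n)^{-1}\sum_j(Y_j-Y_{j-1})^2(Y_{j+2}-Y_{j+1})^2$. Let $\mathcal K$ consist of the numbers $e^{j/\log n}$, $j\in\mathbb N$, that lie in $[n^{1/(s(4r+2))},1/h]$. Define
$$\widetilde Q=\max_{K\in\mathcal K}\big\{T_K-t_K\sigma_K\widehat V^{1/2}\big\}.$$
Its accuracy is described by the function
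$$\Pi(x)=\frac1{\tau^\tau(1-\tau)^{1-\tau}}\Big(\frac{J_0\,x}{J\,b^{q/s}}\Big)^{\tau}.$$

**Proposition 3.1.** *Assume $(A_G)$, $(A_K)$, $(A_E)$, and put $t^2=2\log^+(n^{2\Delta}R^*)+\sqrt{\log n}$. There are random variables $X,Z\ge0$ such that*
$$|\widetilde Q-Q|\le(1+o(1))\sqrt{\Pi(t^2)R^*}+X+Z,$$
$$\|X\|_4\le C(\log n)^{\tau/8}\sqrt{R^*},\qquad \|Z\|_2=o(n^{-\Delta}).$$

### 3.2. From the estimator to a pilot bandwidth

Let $\overline Q$ be the estimator in (2.2) with $\mu_k=1\{|k|\le K_0\}$, where $K_0=n^{2/(4\beta^*+1)}/\log n$. Put $d_n=n^{-\Delta}(\log n)^{\tau/3}$, and let $\check Q$ be the point of $[\widetilde Q-d_n,\widetilde Q+d_n]$ nearest to $\overline Q$. Our pilot bandwidth is
$$\widehat g=\text{the smallest minimizer of }|\widehat Q(g)-\check Q|\text{ over }g\in[h,1].$$
It depends only on the data, on $h$ and on the two kernels.

Projection onto an interval does not increase distances, so
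$$|\check Q-Q|\le\min\big\{|\widetilde Q-Q|+d_n,\ |\overline Q-Q|+(|\widetilde Q-Q|-d_n)_+\big\}. \tag{3.1}$$
By continuity, $I=\{\widehat Q(g):h\le g\le1\}$ is an interval, and $\widehat Q(\widehat g)$ is the projection of $\check Q$ onto $I$. It lies between $\check Q$ and any point of $I$. Therefore, for every $g$,
$$|\widehat Q(\widehat g)-Q|\le\max\big\{|\check Q-Q|,\ |\widehat Q(g)-Q|\,1\{Q\notin I\}\big\}. \tag{3.2}$$

## 4. The price of the automatic choice

For an estimator $T$ of $ISB(h)$, let
$$\mathcal R_n(T,m)=\frac{E\,(T-ISB(h))^2}{\min_{h\le g\le1}E\,(\widehat{ISB}(h,g)-ISB(h))^2}.$$
The price is
$$\mathcal P_n(\beta)=\inf_{G}\ \sup\ \mathcal R_n\big(\widehat{ISB}(h,G),m\big).$$
The infimum is over all statistics $G$ with values in $[h,1]$. The supremum is over the Sobolev class $\mathcal M_\beta$ of $(A_G)$ and the errors allowed by $(A_E)$. For $\beta<\beta^*$ put
$$\Pi_n=\Pi\big(4(\Delta-\rho)\log n\big).$$

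### 4.1. A lower bound for all estimators

The obstruction is present near every trigonometric polynomial, and it applies to arbitrary estimators. We write $|\cdot|_\beta$ for the Sobolev norm.

**Proposition 4.1.** *Assume $(A_K)$, standard normal errors and $r+1/4<\beta<\beta^*$. For every nonconstant trigonometric polynomial $m_0$ and every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{|m-m_0|_\beta\le\epsilon}\ \mathcal R_n(T,m)/\Pi_n\ \ge\ 1 .$$

### 4.2. The exact price

**Theorem 4.1.** *Assume $(A_G)$, $(A_K)$, $(A_E)$; in particular, $m$ is periodic and $\beta>r+1/4$.*

(i) *If $\beta<\beta^*$, then*
$$\mathcal P_n(\beta)\sim\frac1{\tau^\tau(1-\tau)^{1-\tau}}\left(\frac{4J_0(\Delta-\rho)}{J\,b^{q/s}}\,\log n\right)^{\tau}.$$

(ii) *If $\beta=\beta^*$, then $\mathcal P_n(\beta)\asymp1$.*

(iii) *If $\beta>\beta^*$ and $s\le2r$, then $\mathcal P_n(\beta)\to0$.*

(iv) *If $\beta>\beta^*$ and $s>2r$, then $\mathcal P_n(\beta)\to1$.*

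*The rule $\widehat g$ attains the values in (i), (iii) and (iv).*

The asymptotics of [14] concern a fixed function, and the price in (i) is also paid in that sense. Let $H^\beta$ be the Hilbert space of real periodic functions with mean zero and $|m|_\beta<\infty$.

**Theorem 4.2.** *Assume $(A_K)$, standard normal errors and $r+1/4<\beta<\beta^*$. For every sequence of estimators $T_n$,*
$$\limsup_{n\to\infty}\ \mathcal R_n(T_n,m)/\Pi_n\ge1$$
*for all $m$ outside a meagre subset of $H^\beta$. For $T_n=\widehat{ISB}(h,\widehat g)$, this upper limit is at most one at every $m\ne0$ in $H^\beta$.*

The same price appears in the accuracy of a plug-in bandwidth. Replace $a_k$ by $k^{2r}$ in all definitions, so that $\widehat Q(g)$ estimates $|m|_r^2$. Let $\bar v=n^{-1}\sum_jv(x_j)$. With a constant $c_w$ determined by the kernel, the asymptotically optimal bandwidth and its estimate are
$$h_A=\Big(\frac{c_w\bar v}{n|m|_r^2}\Big)^{1/(2r+1)},\qquad \widehat h(g)=\Big(\frac{c_w[\widehat v]}{n[\widehat Q(g)]}\Big)^{1/(2r+1)}.$$
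Brackets denote projection onto a fixed compact subinterval of $(0,\infty)$ whose interior contains $[M^{-1},M]$ and $[\ell_1^2,\ell_2^2]$, the ranges of $\bar v$ and $|m|_r^2$ in Section 6.1.

**Corollary 4.1.** *Assume $(A_G)$, $(A_K)$, $(A_E)$ and $s\le2r$. Then (i)–(iii) of Theorem 4.1 also hold for*
$$\inf_G\ \sup\ \frac{E\log^2(\widehat h(G)/h_A)}{\min_{h\le g\le1}E\log^2(\widehat h(g)/h_A)} .$$

## 5. Discussion

1) The exponent $\tau$ comes from the finite order of the pilot kernel. An automatic rule must guard against noise of about $\sqrt{\log n}$ standard deviations. Enlarging $g$ by a factor $u$ divides the variance of $S$ by $u^q$, and it multiplies the squared bias by at most $Cu^{2s}$, whatever $m$ is. Balancing $u^{2s}$ with $u^{-q}\log n$ gives $(\log n)^\tau$.

2) The divergence is slow. For $r=s=2$, a Gaussian pilot kernel and $\beta=5/2$, we get $\Pi_n\approx0.48(\log n)^{4/13}$. The theorem rules out an analogue of Stone's theorem for the pilot. It does not predict a large loss at usual sample sizes.

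3) The gain in (iii) comes from $\overline Q$, which exploits the extra smoothness, and one could use $\check Q$ directly. What (iii) shows is that the order of the pilot kernel no longer fixes the attainable accuracy once $g$ is random. Jones and Sheather (1991) [9] cancel the smoothing bias against the nonrandom diagonal term. Here it is cancelled against the stochastic error.

4) We use periodicity and the condition $\lambda<1$ to give the bias a fixed sign. If the error is integrated over a subinterval, this property is lost and endpoint terms appear. We do not treat that case. Nor do we make claims about the minimizer of the estimated exact $MISE$, or about coverage probabilities.

## 6. Appendix

### 6.1. Assumptions

1) General assumptions $(A_G)$
   - The function $m$ is real, continuous and of period one, with Fourier coefficients $m_k$. Put $|m|_\beta^2=\sum_{k\in\mathbb Z}|k|^{2\beta}|m_k|^2$.
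   - For fixed $\beta>r+1/4$ and $0<\ell_1<\ell_2$, we have $m\in\mathcal M_\beta=\{m:|m|_r\ge\ell_1,\ |m|_\beta\le\ell_2\}$.

2) Assumptions on the kernels $(A_K)$
   - Both kernels are symmetric, bounded and integrable. The orders $r,s\ge2$ are even, $\kappa\ne0$ and $b>0$.
   - We have $\lambda(x)<1$ for $x\ne0$, and $\lambda(x)=O(|x|^{-2r-2})$ as $|x|\to\infty$.

3) Assumptions on the errors $(A_E)$
   - The errors are independent and centered, with $E|\varepsilon_j|^p\le M_p$ for every $p$.
   - The function $v$ is periodic, has Lipschitz constant at most $M$, and satisfies $M^{-1}\le v\le M$.
   - The constants $M$ and $M_p$ are fixed and admit standard normal errors.

For $s=2$, the pilot kernel may be Gaussian or any compactly supported symmetric density in $C^{r+1}(\mathbb R)$. If $\varphi_0$ is the transform of such a density, then $\tilde\varphi=1-(1-\varphi_0^2)^{s/2}$ is an example of order $s$. Note that $(A_K)$ implies
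$$1-\lambda(x)\asymp1\wedge|x|^s . \tag{6.1}$$

### 6.2. Some technical lemmas

We use two published facts. Here $\|\cdot\|_F$ is the Frobenius norm.

- Under $(A_E)$, the inequalities of Whittle (1960) [18] give $\|\sum_j\gamma_j\varepsilon_j\|_p\le C_p(\sum_j\gamma_j^2)^{1/2}$ and $\|\varepsilon'H\varepsilon-E\varepsilon'H\varepsilon\|_p\le C_p\|H\|_F$.
- The strictly lower triangular part $A_-$ of an $n\times n$ matrix $A$ satisfies $\|A_-\|_{op}\le C\log n\,\|A\|_{op}$, see Kwapień and Pełczyński (1970) [11].

The next two lemmas are stated under the assumptions of Section 6.1.

**Lemma 6.1.** (i) *We have $ISB(h)/(\kappa h^r)^2=Q+O(n^{-1})$ and $\sum_k|k|^{2\beta}|\theta_k|^2\le C$. Also $\sum_{|k|\le k_1}\nu_k\ge c$ for some fixed $k_1$.*

(ii) *The variables $\widehat v-n^{-1}\sum_j\varepsilon_j^2$, $\widehat v-\bar v$ and $\widehat V-V$ have $L^p$ norms $O(n^{-1/2})$.*

(iii) *In (2.2), $\|L\|_p^2\asymp n^{-1}\sum_kc_k^2|\theta_k|^2$. If $\mu_k\le C(1+g|k|)^{-2r-2}$ for some $g\in[h,1]$, then*
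$$\|S\|_p\le C_pn^{-1}g^{-q/2},\qquad \|D\|_p\le C_pn^{-3/2}g^{-2r-1},$$
$$\operatorname{Var}L\le Cn^{-1}+Cg^{1/2}\big(n^{-2}g^{-q}+g^{4(\beta-r)}\big).$$

*Proof.* (i) Since $\theta_k=\sum_{l\in\mathbb Z}m_{k+ln}$, the Cauchy–Schwarz inequality gives
$$\sum_{|k|<n/2}|\theta_k-m_k|^2+\sum_{|k|\ge n/2}|m_k|^2\le Cn^{-2\beta}. \tag{6.2}$$
This proves the second claim. It also shows that $ISB(h)^{1/2}/(|\kappa|h^r)=Q^{1/2}+O(h^{-r}n^{-\beta})$, which proves the first. For the third, choose $k_1$ with $\ell_2^2k_1^{-2(\beta-r)}\le\ell_1^2/2$, and use (2.1) and (6.2).

(ii) The functions $m$ and $v$ are uniformly Lipschitz, so the three variables have means $O(n^{-1})$. Each is an average of terms that depend on at most four consecutive errors. Split it into a bounded number of sums of independent terms and apply Whittle's first inequality.

(iii) We have $L=2n^{-1}\sum_jf(x_j)\varepsilon_j$ with $f(x)=\sum_kc_k\theta_ke^{2\pi ikx}$. Parseval's identity and Whittle's inequality give the first claim. Under the condition on $\mu_k$,
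$$c_k\le Cg^{-2r}(1+g|k|)^{-2},\qquad \sum_kc_k\le Cg^{-2r-1},\qquad \sum_kc_k^2\le Cg^{-q}. \tag{6.3}$$
As $\|A\|_F^2=n^{-2}\sum_kc_k^2$, the bounds on $S$ and $D$ follow. Finally, (i) gives $\operatorname{Var}L\le Cn^{-1}(1+g^{2\beta-4r})$, and
$$n^{-1}g^{2\beta-4r}=g^{1/2}\cdot n^{-1}g^{-q/2}\cdot g^{2(\beta-r)}. \qquad\square$$

**Lemma 6.2.** *Let $c_k$ be any real even sequence that vanishes for $|k|\ge n/2$. Define $S$ as in (2.2), and put $\bar\sigma^2=2Vn^{-2}\sum_kc_k^2$.*

(i) *We have*
$$0\le\bar\sigma^2-\operatorname{Var}S\le Cn^{-2}\Big\{\sum_{k\in\mathbb Z}(c_k-c_{k-1})^2+n^{-1}\Big(\sum_kc_k\Big)^2\Big\}.$$

(ii) *Suppose that $\max_k|c_k|\le Cn^{-\delta}(\sum_kc_k^2)^{1/2}$ for a fixed $\delta>0$. Then, for $0\le x\le\log n$,*
$$E(S-x\bar\sigma)_+^2\le C\bar\sigma^2\big\{(\log n)^2e^{-x^2/2}+n^{-2}\big\}.$$
*If also $\operatorname{Var}S\sim\bar\sigma^2$, then $S/\bar\sigma$ is asymptotically standard normal.*

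*Proof.* Write $v_j=v(x_j)$. All rows of $A$ have the same Euclidean norm. Hence
$$\bar\sigma^2-\operatorname{Var}S=\sum_{j,l}A_{jl}^2(v_j-v_l)^2+2\sum_jA_{jj}^2v_j^2 .$$
Now (i) follows from $|v_j-v_l|\le C|1-e^{2\pi i(j-l)/n}|$ and Parseval's identity.

For (ii), write $S=\sum_jU_j$ with martingale differences $U_j=2\varepsilon_j\sum_{l<j}A_{jl}\varepsilon_l$. The sum of their conditional variances is $W=4\varepsilon'A_-'\operatorname{diag}(v_j)A_-\varepsilon$, and $EW=\operatorname{Var}S\le\bar\sigma^2$. Since $\|A\|_{op}=\max_k|c_k|/n$, the two facts quoted above give
$$\|U_j\|_p\le C_pn^{-1/2}\bar\sigma,\qquad \|W-EW\|_p\le C_p\|A_-\|_{op}\|A\|_F\le C_pn^{-\delta}(\log n)\,\bar\sigma^2 .$$
Thus Lyapunov's condition holds. If $\operatorname{Var}S\sim\bar\sigma^2$, then $W/\bar\sigma^2\to1$ in probability, and the martingale central limit theorem [6, Corollary 3.1] applies.

Put $\omega=n^{-1/4}\bar\sigma$. By Markov's inequality, outside an event of probability $O(n^{-4})$ we have $\max_jU_j\le\omega$ and $W\le(1+n^{-\delta/2})\bar\sigma^2$. The inequality $e^z\le1+z+\frac12z^2e^{z_+}$ and successive conditioning show that, for $u\ge0$,
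$$E\exp\Big\{u\sum_j(U_j\wedge\omega)-\tfrac12u^2e^{u\omega}W\Big\}\le1 .$$
With $u=x/\bar\sigma$ we obtain $P(S>x\bar\sigma)\le2e^{-x^2/2}+Cn^{-4}$ for $0\le x\le\log n$. Insert this into
$$E(S-x\bar\sigma)_+^2\le\bar\sigma^2(\log n)^2P(S>x\bar\sigma)+\|S\|_4^2\,P(S>\bar\sigma\log n)^{1/2}. \qquad\square$$

Both the upper and the lower bound use the following case of the weighted arithmetic–geometric mean inequality:
$$\min_{z>0}\big(A_1z^{2s}+A_2z^{-q}\big)=\Big(\frac{A_1}{1-\tau}\Big)^{1-\tau}\Big(\frac{A_2}\tau\Big)^\tau . \tag{6.4}$$
The minimizer is a constant multiple of $(A_2/A_1)^{1/(2s+q)}$.

### 6.3. Proofs

*Proof of Lemma 2.1.* By (6.1) and Lemma 6.1(i),
$$cg^s\le B(g)\le Cg^{s\wedge2(\beta-r)}. \tag{6.5}$$
For $g$ below a small constant, (2.1) gives $\sum_kc_k^2\ge cg^{-q}$. By (6.3) the diagonal of $A$ is negligible, so $\operatorname{Var}S(g)\ge cn^{-2}g^{-q}$. For the remaining $g$ we have $B(g)\ge c$. Thus, for all $g$,
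$$B(g)^2+\operatorname{Var}S(g)\ge c\,(g^{2s}+n^{-2}g^{-q}). \tag{6.6}$$
By Lemma 6.1(iii), $\|D(g)\|_p^2$ is at most $C_p(nh)^{-1}$ times this quantity. Since $L$ and $S$ are centered and uncorrelated, (i) follows.

In the situation of (ii), the functions $x\mapsto g^{2r}c_{\lfloor x/g\rfloor}$ and $x\mapsto g^{2r}c_{\lfloor x/g\rfloor-1}$ both converge pointwise to $x^{2r}\lambda(x)$. By (6.3) they converge in $L^2$. Hence
$$\sum_kc_k^2\sim Jg^{-q},\qquad \sum_{k\in\mathbb Z}(c_k-c_{k-1})^2+n^{-1}\Big(\sum_kc_k\Big)^2=o(g^{-q}), \tag{6.7}$$
and Lemma 6.2(i) gives (ii).

The upper bound on the risk in (iii) follows from (6.5) and Lemma 6.1(iii). Comparing it with (6.6) gives the bounds on $g^*$. Also (6.6) gives $R^*\ge cn^{-2\tau}$. Since $g^*\to0$, the frequencies $|k|\le k_1$ give $\operatorname{Var}L(g^*)\ge c/n$, so $R^*\ge cn^{-2\Delta}$. $\square$

*Proof of Proposition 3.1.* Denote the terms of (2.2) for $T_K$ by $B_K,L_K,S_K,D_K$. Put $\bar\sigma_K=V^{1/2}\sigma_K$ and $e_K=K^{2r}/n$. For $K\in\mathcal K$,
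$$\sigma_K\asymp n^{-1}K^{q/2}\le Ch^{1/2},\qquad e_K\asymp K^{-1/2}\sigma_K,\qquad t_K^2\le C\log n .$$

*The minor terms.* Choose $\xi>0$ with $\lambda\ge1/2$ on $[-\xi,\xi]$. We have $\|L_K\|_p^2\le C_pn^{-1}\sum_{|k|\le K}a_k\nu_k$. The frequencies $|k|\le\xi/g^*$ contribute at most $C\operatorname{Var}L(g^*)\le CR^*$. By (6.1), the sum of $\nu_k$ over the other frequencies is at most $CB(g^*)\le C\sqrt{R^*}$. Therefore
$$\|L_K\|_p^2\le C_p\sqrt{R^*}\big(\sqrt{R^*}+e_K\big).$$
Apply $|L_K|\le u+L_K^2/u$ with $u=\sqrt{R^*}+e_K$. Together with Lemma 6.1 and $R^*\ge c/n$, this yields
$$|L_K|+|D_K|+t_K\sigma_K|\widehat V^{1/2}-V^{1/2}|\le e_K+X_K,\qquad \|X_K\|_p\le C_p\sqrt{R^*}. \tag{6.8}$$
The grid has $O(\log^2n)$ points. Taking $p=16/\tau$, we see that $X'=\max_KX_K$ satisfies $\|X'\|_4\le C(\log n)^{\tau/8}\sqrt{R^*}$.

*Overestimation.* Since $B_K\ge0$, we have $\widetilde Q-Q\le X'+Z$, where
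$$Z=\max_{K\in\mathcal K}(S_K-t_K\bar\sigma_K+e_K)_+ .$$
Lemma 6.2(ii) applies, because $\max_kc_k\le CK^{-1/2}(\sum_kc_k^2)^{1/2}$. Use it with $x=t_K-e_K/\bar\sigma_K$, for which $x^2=t_K^2+o(1)$. By the definition of $t_K$,
$$EZ^2\le C(\log n)^4\big\{n^{-2\Delta}e^{-\sqrt{\log n}/2}+n^{-2}\big\}=o(n^{-2\Delta}).$$

*Underestimation.* Let $z$ minimize $b^{-2}z^{-2s}+t^2(J_0/J)z^q$. By (6.4), applied to $1/z$, the minimum is $\Pi(t^2)$ and $z\asymp t^{-2/(2s+q)}\to0$. Since $\rho\wedge\Delta>1/(4r+2)$, Lemma 2.1(iii) shows that there is a $K\in\mathcal K$ with $K\sim z/g^*$, and that $hK\to0$. By Lemma 2.1(ii),
$$\bar\sigma_K^2\sim(J_0/J)\,z^q\operatorname{Var}S(g^*)=o(R^*).$$
In particular, $t_K\le t$.

We know that $1-\lambda(x)\sim bx^s$ at zero and that $1-\lambda$ is bounded away from zero outside every neighbourhood of zero. Hence, uniformly in $x$, as $z\to0$,
$$b\,(z^s\wedge|x|^s)\le(1+o(1))(1-\lambda(x)).$$
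Taking $x=g^*k$ gives
$$B_K=\sum_k\nu_k\big(1\wedge|k/K|^s\big)\le(1+o(1))\,b^{-1}z^{-s}B(g^*).$$
By the Cauchy–Schwarz inequality and Lemma 2.1(i),
$$(B_K+t\bar\sigma_K)^2\le(1+o(1))\,\Pi(t^2)\{B(g^*)^2+\operatorname{Var}S(g^*)\}\le(1+o(1))\,\Pi(t^2)R^* .$$
Finally, (6.8) gives $Q-\widetilde Q\le B_K+t\bar\sigma_K+X$ with $X=X'+|S_K|+e_K$. This $X$ has the required norm, since $\bar\sigma_K^2=o(R^*)$. $\square$

*Proof of Proposition 4.1.* Fix $\beta_1\in(\beta,\beta^*)$ and $\eta\in(0,1)$. Let $\rho_1<\Delta$ be the value of $\rho$ at $\beta_1$, and put
$$K=n^{2/(4\beta_1+1)},\qquad t^2=4(1-\eta)(\Delta-\rho_1)\log n,\qquad \sigma=n^{-1}(2J_0K^q)^{1/2}\asymp n^{-\rho_1}.$$

*The alternatives.* Let $k_0$ be the degree of $m_0$. Put $u_k=0$ for $|k|\le k_0$, and otherwise
$$u_k=t\Big(\frac2{KJ_0}\Big)^{1/2}(k/K)^{2r}\Lambda(k/K).$$
Form $m_\zeta$ by adding $(u_k/2n)^{1/2}(\zeta_k+i\zeta_k')$ to the $k$th Fourier coefficient of $m_0$ for $k>0$, and the conjugate at $-k$. Here $\zeta_k,\zeta_k'$ are signs. Then
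$$|m_\zeta-m_0|_\beta^2\le Ct\,n^{-1}K^{2\beta+1/2}, \tag{6.9}$$
which tends to zero. For all signs, $Q(m_\zeta)=Q(m_0)+\Gamma$ with $\Gamma=n^{-1}\sum_ka_ku_k$. Direct integration gives $\int x^{4r}\Lambda=J_0/\tau$ and $\int x^{4r+s}\Lambda=(1-\tau)J_0/\tau$. Since $hK\to0$, we obtain
$$\sum_ku_k^2\sim2t^2,\qquad \Gamma\sim\frac{t\sigma}\tau,\qquad \frac1n\sum_ka_ku_k|k/K|^s\sim(1-\tau)\Gamma. \tag{6.10}$$

*The best pilot at $m_\zeta$.* Take $g=z/K$ with $z\asymp t^{-2/(2s+q)}\to0$. By (6.10) and Lemmas 2.1 and 6.1,
$$B(g)=(1+o(1))\,bz^s(1-\tau)\Gamma+O(K^{-s}),\qquad \operatorname{Var}S(g)\sim(J/J_0)\,\sigma^2z^{-q},$$
$$\operatorname{Var}L(g)\le C\big(n^{-1}+K^{-1/2}\sigma\Gamma\big).$$
Because $\beta_1<\beta^*$, both $K^{-2s}$ and $\operatorname{Var}L(g)$ are smaller than $\sigma^2$ by a power of $n$. Choosing $z$ according to (6.4) yields, uniformly in the signs,
$$R^*(m_\zeta)\le(1+o(1))\,\Gamma^2\min_{z>0}\Big\{b^2(1-\tau)^2z^{2s}+\frac{\tau^2J}{J_0t^2}z^{-q}\Big\}=(1+o(1))\frac{\Gamma^2}{\Pi(t^2)}. \tag{6.11}$$

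*The likelihood ratio.* Let $P_0$ be the law of the data under $m_0$, and let $P_1$ be the uniform mixture over all signs. The variables $\sqrt{2n}\operatorname{Re}y_k$ and $\sqrt{2n}\operatorname{Im}y_k$, $0<k<n/2$, are orthonormal coordinates of the data. Hence $\log(dP_1/dP_0)$ is a sum of independent terms, two for each $k_0<k<K$, of the form
$$\log\cosh(\sqrt{u_k}\,N)-\frac{u_k}2=\frac{u_k}2(N^2-1)-\frac{u_k^2}{12}N^4+O(u_k^3N^6).$$
Under $P_1$, the variable $N$ is normal with variance one and mean $\pm\sqrt{u_k}$, the sign being random. Each term thus has mean $u_k^2/4+O(u_k^3)$ and variance $O(u_k^2)$. Since $\max_ku_k\to0$, (6.10) gives
$$E_1\log(dP_1/dP_0)\sim t^2/2,\qquad \operatorname{Var}_1\log(dP_1/dP_0)=O(t^2). \tag{6.12}$$

*Conclusion.* Let $T$ be any estimator. If $\mathcal R_n(T,m_0)\ge\log n$, there is nothing to prove, since $\tau<1$. Otherwise consider the event
$$F=\{T/(\kappa h^r)^2\ge Q(m_0)+\eta\Gamma\}.$$
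As $m_0$ is smooth, Lemma 2.1(iii) gives $R^*(m_0)\le Cn^{-2\Delta}$. By Markov's inequality, $P_0(F)\le Cn^{-2(\Delta-\rho_1)}$. By (6.12) and Chebyshev's inequality,
$$P_1(F)\le e^{(1+\eta)t^2/2}P_0(F)+o(1)\le Cn^{-2\eta^2(\Delta-\rho_1)}+o(1)\to0 .$$
So the normalized mean squared error is at least $(1-o(1))(1-\eta)^2\Gamma^2$ at some $m_\zeta$. By (6.11),
$$\mathcal R_n(T,m_\zeta)\ge(1-o(1))(1-\eta)^2\,\Pi(t^2).$$
Let $\eta\downarrow0$ and $\beta_1\downarrow\beta$. $\square$

*Proof of Theorem 4.1.* Let $m_0$ be a multiple of $\cos2\pi x$ with $\ell_1<|m_0|_r=|m_0|_\beta<\ell_2$.

(i) Proposition 4.1 gives the lower bound. For the upper bound, Lemma 2.1(iii) shows that $t^2\le(4+o(1))(\Delta-\rho)\log n$ in Proposition 3.1. By (3.1) and (3.2),
$$|\widehat Q(\widehat g)-Q|\le(1+o(1))\sqrt{\Pi_nR^*}+X+d_n+|\widehat Q(g^*)-Q|+Z. \tag{6.13}$$
The last four terms have $L^2$ norms $o(\sqrt{\Pi_nR^*})$.

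(ii) By Lemma 2.1(iii), $R^*\asymp n^{-2\Delta}$, and the nonrandom pilot given there has a bounded ratio. For the lower bound, use the preceding construction with $\beta_1=\beta$ and a small constant $t$. By (6.9) all $m_\zeta$ lie in $\mathcal M_\beta$, and by (6.10) we have $\Gamma\asymp n^{-\Delta}$. By (6.12) and Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $1/2$. Every estimator of $Q$ therefore errs by at least $\Gamma/2$ with probability at least $1/4$, under $m_0$ or under some $m_\zeta$.

For (iii) and (iv), let $\beta>\beta^*$. Then $R^*\asymp n^{-2\Delta}$, so the nonrandom term in Proposition 3.1 is $O(n^{-\Delta}(\log n)^{\tau/4})$. This is less than $d_n/2$ for large $n$. Consequently,
$$\big\|(|\widetilde Q-Q|-d_n)_+\big\|_2\le2\|X\|_4^2/d_n+\|Z\|_2=o(n^{-\Delta}).$$
For $\overline Q$ we have $B\le CK_0^{-2(\beta-r)}=o(n^{-\Delta})$. Its terms $S$ and $D$ are also $o(n^{-\Delta})$ in $L^2$, by Lemma 6.1(iii). If $\overline L$ is its linear term, (3.1) gives
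$$|\check Q-Q|\le|\overline L|+Z',\qquad \|Z'\|_2=o(n^{-\Delta}). \tag{6.14}$$

(iii) Here $\Delta=\tau<1/2$, and Lemma 6.1(iii) gives $\|\overline L\|_2=o(n^{-\Delta})$. Use (3.2) with $g=g^*$, together with $\|\widehat Q(g^*)-Q\|_4\le C\sqrt{R^*}$. It then suffices to show that $P(Q\notin I)\to0$.

Fix an integer $N$ and put $g_j=n^{-2/(2s+q)}(\log n)^{-j}$ for $j=1,\dots,N$. Then $h/g_j\to0$. Let $\varsigma_j^2=\operatorname{Var}S(g_j)\asymp n^{-2\tau}(\log n)^{jq}$. By (6.5) and Lemma 6.1(iii),
$$\|\widehat Q(g_j)-Q-S(g_j)\|_2=o(\varsigma_j).$$
By the $L^2$ convergence that led to (6.7), the normalized coefficient vector of $S(g_j)$ concentrates on frequencies of order $1/g_j$. These $N$ vectors are therefore asymptotically orthogonal.

For a unit vector $\gamma\in\mathbb R^N$, the sum $\sum_j\gamma_jS(g_j)/\varsigma_j$ is thus a form as in Lemma 6.2, with $\bar\sigma\to1$. By (6.3), (6.7) and the triangle inequality, its variance tends to one and it satisfies the condition of Lemma 6.2(ii). Hence the variables $(\widehat Q(g_j)-Q)/\varsigma_j$ converge jointly to independent standard normal variables, along any sequence of admissible functions and error laws.

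If $Q\notin I$, these $N$ variables all have the same sign. So $\limsup_n\sup P(Q\notin I)\le2^{1-N}$, and $N$ is arbitrary.

(iv) Now $\Delta=1/2$ and $s\wedge2(\beta-r)>q/2$. Let $L_\infty$ be the linear term for $\mu_k\equiv1$. Its variance is of order $1/n$. Since $\beta>2r$, the tails of $\sum_kk^{4r}|\theta_k|^2$ are uniformly small. By Lemma 6.1(iii), each of $\overline L$, $L(1/K_0)$ and $L(g^*)$ therefore differs from $L_\infty$ by $o(n^{-1/2})$ in $L^2$. By (6.5) and Lemma 6.1(iii), so does $\widehat Q(1/K_0)-Q$. It follows that $R^*\sim\operatorname{Var}L_\infty$. The upper bound now follows from (6.14) and from (3.2) with $g=1/K_0$.

For the lower bound, take standard normal errors and $m=2\vartheta\cos2\pi x$ near $m_0$. Then $Q=2a_1\vartheta^2$ with $a_1\to1$, and $R^*\sim8\vartheta^2/n$. The statistic $\operatorname{Re}y_1\sim N(\vartheta,1/(2n))$ is sufficient. By the local asymptotic minimax theorem [17, Theorem 8.11], the local minimax risk for $2\vartheta^2$ is asymptotically at least the information bound, which is $(4\vartheta)^2/(2n)=8\vartheta^2/n$. $\square$

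*Proof of Theorem 4.2.* Let $F_N$ be the set of $m\in H^\beta$ such that
$$E(T_n-ISB(h))^2\le(1-1/N)\,\Pi_n\min_gE(\widehat{ISB}(h,g)-ISB(h))^2\qquad\text{for all }n\ge N .$$
For fixed $n$, the left side is lower semicontinuous in $m$, by Fatou's lemma. The right side is an infimum of continuous functions and so is upper semicontinuous. Thus $F_N$ is closed.

Nonconstant trigonometric polynomials are dense in $H^\beta$, and the perturbations in the proof of Proposition 4.1 have mean zero. That proposition therefore shows that $F_N$ has empty interior. The first assertion holds at every $m\neq0$ outside the meagre set $\bigcup_NF_N$. The second follows from Theorem 4.1(i), since each $m\ne0$ belongs to some class $\mathcal M_\beta$. $\square$

*Proof of Corollary 4.1.* The weights $a_k=k^{2r}$ satisfy (2.1). By (6.2) and the Cauchy–Schwarz inequality,
$$Q-|m|_r^2=O\big(n^{-\beta}+n^{-2(\beta-r)}\big)=o(n^{-1/2}).$$
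The preceding proofs therefore apply to these weights. Put $\psi(x)=Q\log([x]/Q)$. This function is nondecreasing and Lipschitz, and $|\psi(x)-(x-Q)|\le C(x-Q)^2$. By Lemma 6.1(ii),
$$-(2r+1)\,Q\log(\widehat h(g)/h_A)=\psi(\widehat Q(g))+Z'',\qquad \|Z''\|_2=O(n^{-1/2}),$$
where $Z''$ does not depend on $g$. Since $s\le2r$, we have $n^{-1/2}=o(\sqrt{R^*})$. The factor $(2r+1)Q$ cancels in the ratio, so we may work with the loss $\psi^2$.

By Lemma 2.1(i), $\|\psi(\widehat Q(g))\|_2=R(g)^{1/2}+O(R(g))$. If $R(g)$ is bounded away from zero, then so are $B(g)$ and $E\psi(\widehat Q(g))^2$, because the random terms in (2.2) tend to zero uniformly. Hence $\min_gE\psi(\widehat Q(g))^2\sim R^*$.

The upper bounds in (ii) and (iii) carry over by the Lipschitz property. For (i), write the right side of (6.13) as $X''+Z$. Then
$$|\psi(\widehat Q(\widehat g))|\le X''+C(X'')^2+CZ,\qquad \|X''\|_4^2\le C\Pi_nR^*=o(\sqrt{R^*}),$$
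so the constant is unchanged.

The lower bounds used the loss only through its values at distances of at least $\eta\Gamma$, $(1-\eta)\Gamma$ or $\Gamma/2$ from $Q$, where $\Gamma\to0$. Since $\psi$ is monotone and $\psi(Q+x)\sim x$ as $x\to0$, they hold as well. $\square$
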